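\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\setlist[enumerate]{label={(\arabic*)}}

\begin{document}
\title{Early cash-out in goal-based portfolio selection\\ with fixed transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how long before a deadline a goal-based investor leaves the stock market when each trade costs a fixed fee $c$. The model has any number of goals and forbids borrowing and short sales. Consider the last goal, or any goal that takes priority over the later ones. We show that, with probability bounded away from zero, the optimal investor sells all her stock early and holds exactly the target amount in cash. The time then left until the deadline is of order $1/\log(1/c)$, which exceeds every positive power of the fee. After rescaling, it converges in probability to an explicit function of the frictionless marginal value of wealth. For an intermediate goal, we also find the sharp asymptotic length of the window in which it is optimal to stay out of the market.
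\end{abstract}

\section{Introduction}

An investor who saves for a tuition bill or a down payment must decide when to stop taking risk. Common advice is to move the money into cash some time before it is needed. Frictionless models give this advice little support. With one goal and no constraints, the optimal portfolio replicates a digital option \citep{browne,follmer}. An investor who starts below the target therefore holds stock up to the deadline, however well the market has performed.

Goal-based portfolio selection extends this problem to competing targets. \citet{capponi} treat a sequence of deadlines and find a $V$-shaped strategy, in which the stock proportion dips when wealth is near the amount required by the next goal. Later work adds mental accounting \citep{bh}, random deadlines \citep{campbell}, and preferences over the time of attainment \citep{liang}. Trading is free in all of these models.

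Small transaction costs usually act through powers of the cost. In Merton's problem, a fixed fee $c$ produces a no-trade region of width $c^{1/4}$ and a welfare loss of order $c^{1/2}$ \citep{altarovici}. With proportional costs and a finite horizon, purchases stop during a final period whose length is of the order of the cost \citep{liu,dai}. Building on \citet{belak}, \citet{bhz} introduce fixed costs into the goal-based model. They characterize the value function and construct an optimal strategy. In their computations the $V$-shape can disappear: half a year before the first deadline, an investor who holds exactly the required cash puts it into the stock.

This leads to a question about the timing of their strategy. \emph{Does the optimal investor ever lock in a goal before its deadline, and if so, how early?} Say that she \emph{cashes out} when she moves to exactly the target amount in cash, with no stock, and stays there until the deadline. Let $w_k$ be the weight of goal $k$, $q_k$ the value of the first dollar carried past its deadline $T_k$, and $\gamma$ the Sharpe ratio. For every goal with $w_k>q_k$, which always includes the last one, we obtain the following.
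\begin{enumerate}
\item The cash-out time $\rho^c_k$ satisfies
\[
(T_k-\rho_k^c)\log(1/c)\longrightarrow
\frac{1}{2\gamma^2}\operatorname{dist}\big(\log Y^*(T_k),\,\R\setminus(\log q_k,\log w_k)\big)^2
\]
in probability, where $Y^*$ is the frictionless marginal value of wealth. The limit is positive exactly when the frictionless investor ends at the target, and this event has positive probability. Thus, to halve the time spent out of the market, one must square the fee.
\item For an intermediate goal, staying at the target in cash is optimal during a window of length asymptotic to
\[
\frac{\log^2(w_k/q_k)}{8\gamma^2\log(1/c)} .
\]
In this window, the fee turns the tip of the $V$ into an absorbing position with no stock. We also give an explicit sufficient condition for staying out that is valid for every fee.
\end{enumerate}

The scale can be guessed from the digital option, whose distance to the target decays like $e^{-\Lambda/(T_k-t)}$ for a random $\Lambda$. Two difficulties separate this guess from a proof.
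\begin{enumerate}
\item A global comparison with the frictionless problem has an error much larger than $c$, whereas cash-out is decided at distance $c$ from the target. We prove an error bound that shrinks with the distance to the target, and restart the comparison $O(\log\log(1/c))$ times.
\item Being close to the target does not imply leaving the market. The investor could linger, or be left with a holding too small to be worth selling. Excluding this requires the value function up to an error $o(c)$.
\end{enumerate}

We use the dual processes of \citet{ck}. The idea of smoothing a value function to control the error of piecewise constant policies comes from \citet{krylov99}; here it is applied to the dual. The closest result on terminal behavior that we know is that of \citet{qian}. For a given proportional cost, they show that the value of a goal-reaching problem approaches, at maturity, that of holding the position and liquidating at the goal. \citet{gang} compute policies for multiple aspiration levels under proportional costs and search frictions. \citet{bouchard} derive small-cost expansions under an expected loss constraint and anticipate a boundary layer near the superreplication price. To our knowledge, the asymptotics of the optimal exit time have not been obtained before, even for one goal.

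Section \ref{sec:form} recalls the model, and Section \ref{sec:dual} states the main results. They are proved in Sections \ref{sec:cost}, \ref{sec:track}, and \ref{sec:last}. Section \ref{sec:bench} revisits the benchmark example of \citet{bhz}. Technical proofs are collected in the Appendix.

\section{Formulation}\label{sec:form}

We use the model of \citet{bhz} with a constant fee $c>0$ and a stock drift above the interest rate $r$. All amounts are discounted to time zero. Thus $G_k$, $w_k$, and $\mu$ below stand for their $e^{-rT_k}G_k$, $e^{rT_k}w_k$, and $\mu-r$, and a trade at time $t$ costs $c(t):=ce^{-rt}$.

There are deadlines $0=T_0<T_1<\dots<T_K$, targets $G_k>0$, and weights $w_k>0$. The filtration is generated by a Brownian motion $W$, and the stock follows $\dd S=S(\mu\,\dd t+\sigma\,\dd W)$ with $\mu,\sigma>0$. Set $\gamma:=\mu/\sigma$ and $L:=\log(1/c)$.

A position $x=(x_0,x_1)\in[0,\infty)^2$ consists of cash and stock, and its wealth is $z=x_0+x_1$. A trade at time $t$ replaces $x$ by any position with wealth $z-c(t)$. We write $X=(X_0,X_1)$ and $Z=X_0+X_1$ for the corresponding processes. At $T_k$, the investor withdraws $\theta_k$ from her cash. The last withdrawal is $X_0+(X_1-c(T_K))^+$. Minimizing the weighted shortfall amounts to computing
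\[
U_k(t,x):=\sup\E\Big[\sum_{j\ge k}w_j(\theta_j\wedge G_j)\Big],\qquad t\in[T_{k-1},T_k],\qquad U_{K+1}:=0.
\]

We use the following results of \citet[Theorem 3.4, Lemma 7.2, and Theorem 7.3]{bhz}.
\begin{enumerate}
\item $U_k$ is bounded and continuous. No trade increases it, and $U_k(t,X(t))$ is a supermartingale while the investor does not act. Let $\cI_k$ be the set of $(t,x)$ from which some trade leaves $U_k$ unchanged. Then $U_k(T_k,x)$ is at least the value of the best immediate withdrawal, with equality outside $\cI_k$.
\item It is optimal to trade exactly on $\cI_k$, moving to a maximizer of $U_k$, and to make a best withdrawal at each deadline. This strategy trades finitely often.
\end{enumerate}
We call this \emph{the optimal strategy}; the measurable selection of maximizers is arbitrary. It has the strong Markov property, and $U_k(t,X(t))+\sum_{j<k}w_j(\theta_j\wedge G_j)$ is a martingale along it.

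Extra cash strictly increases $U_k$ unless $U_k=\sum_{j\ge k}w_jG_j$. Hence, between deadlines, the optimal strategy never trades twice at one instant unless all remaining goals are secured.

\begin{definition}
Let $q_k:=\max_{j>k}w_je^{\mu(T_j-T_k)}$, with $q_K:=0$. Goal $k$ is a \emph{priority goal} if $w_k>q_k$. Its \emph{cash-out time} under the optimal strategy is
\[
\rho^c_k:=\inf\{t\in[T_{k-1},T_k): X(u)=(G_k,0)\text{ for all }u\in[t,T_k)\},\qquad\inf\emptyset:=T_k.
\]
\end{definition}

The positive constants $C$ and $\delta$ may change from line to line. They depend on the model and on the ranges fixed in each statement, but not on $c$. The estimates in Sections \ref{sec:cost}--\ref{sec:last} are asserted for sufficiently small $c$.

\section{The dual problem and the main results}\label{sec:dual}

A \emph{frictionless strategy} consists of withdrawals and a stock holding $\pi$ with $0\le\pi\le Z$, where $\dd Z=\pi(\mu\,\dd t+\sigma\,\dd W)$ between deadlines. For a progressively measurable $\nu$ with values in $[0,\mu]$, let $\xi^\nu(t,\cdot)$ solve
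\[
\dd\xi=-\xi\big[\nu\,\dd u+\sigma^{-1}(\mu-\nu)\,\dd W\big],\qquad \xi(t,t)=1.
\]
We call $Y=y\xi^\nu$, $y\ge0$, a \emph{dual process}. Apart from fees and withdrawals, $YZ$ has drift
\begin{equation}\label{eq:drift}
-\nu Y(Z-\pi)\le0.
\end{equation}
For $t\in[T_{k-1},T_k]$, define
\[
\Phi_k(t,y):=\inf_\nu\E\Big[\sum_{j\ge k}G_j\big(w_j-y\xi^\nu(t,T_j)\big)^+\Big],\qquad
U^0_k(t,z):=\min_{y\ge0}\,[\Phi_k(t,y)+yz],
\]
and $\Phi_{K+1}=U^0_{K+1}=0$. These functions have the following properties.
\begin{enumerate}[label={(D\arabic*)}]
\item The equation for $Y$ is linear in $(Y,\nu Y)$. Hence $\Phi_k$ is convex in $y$. For fixed $y$, the feasible $\nu Y$ form a closed, bounded, convex subset of $L^2$, so the infimum is attained.
\item $\Phi_k$ is continuous, and is nonincreasing and Lipschitz in $y$. By dynamic programming \citep[Chapter 3]{krylov80}, $\Phi_k(t,Y(t))+\sum_{j<k}G_j(w_j-Y(T_j))^+$ is a submartingale for every dual process and a martingale for an optimal one.
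\item Taking $\nu=\mu$ shows that $\Phi_k(t,y)=0$ for $y\ge\bar w:=e^{\mu T_K}\max_jw_j$, and that $\Phi_{k+1}(T_k,y)\le(q_k-y)^+\sum_{j>k}G_j$. Thus $U^0_k(t,\cdot)$ is concave, vanishes at $0$, and is $\bar w$-Lipschitz, while $U^0_{k+1}(T_k,\cdot)$ is $q_k$-Lipschitz.
\item By \eqref{eq:drift} and $w_j(\theta\wedge G_j)\le G_j(w_j-y)^++y\theta$, the function $U^0_k$ bounds the value of every strategy, with or without fees. Likewise, $\E\, U^0_k(T_k,Z(T_k-))\le U^0_k(t,z)$.
\item Conjugating $\Phi_k(T_k,y)=G_k(w_k-y)^++\Phi_{k+1}(T_k,y)$ gives
\[
U^0_k(T_k,z)=\max_{0\le\theta\le z}\big[w_k(\theta\wedge G_k)+U^0_{k+1}(T_k,z-\theta)\big].
\]
For a priority goal, the maximizer is $z\wedge G_k$.
\item Taking $\nu=0$ gives $\Phi_k(t,y)\le\sum_{j\ge k}G_j(w_j-y)+o(y)$ as $y\downarrow0$. If $z<\sum_{j\ge k}G_j$, it follows that $U^0_k(t,z)<\sum_{j\ge k}w_jG_j$ and that every minimizing $y$ is positive.
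\end{enumerate}
Proposition \ref{prop:global} below implies that $U^0_k$ is the frictionless value function.

Fix an initial position at time $0$ with wealth $0<z<\sum_jG_j$. Let $Y^*>0$ be a dual process attaining both minima in $U^0_1(0,z)$. The frictionless strategies also form a closed, bounded, convex set in $L^2$, so an optimal one exists. Denote its wealth by $Z^*$. For a priority goal, define
\[
I_k(y):=\frac{\operatorname{dist}\big(\log y,\R\setminus(\log q_k,\log w_k)\big)^2}{2\gamma^2},\qquad
s_k^*:=\sup_y I_k(y)=\frac{\log^2(w_k/q_k)}{8\gamma^2},
\]
with $\log0=-\infty$ and $s^*_K=\infty$. Our first main result identifies the cash-out time.

\begin{theorem}\label{thm:main}
Let $k$ be a priority goal and $\Lambda_k:=I_k(Y^*(T_k))$.
\begin{enumerate}
\item As $c\downarrow0$,
\[
(T_k-\rho_k^c)\log(1/c)\longrightarrow\Lambda_k\quad\text{in probability.}
\]
On $\{\Lambda_k>0\}$, outside an event of vanishing probability, the investor sells a positive stock holding at $\rho_k^c$ and never trades again.
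\item Almost surely, $\{\Lambda_k>0\}=\{Z^*(T_k-)=G_k\}$. The law of $\Lambda_k$ has no atom in $(0,\infty)$ and charges every open subinterval of $(0,s_k^*)$.
\item The frictionless investor does not cash out early: almost surely, there is no $t<T_k$ such that $Z^*=G_k$ throughout $[t,T_k)$.
\end{enumerate}
\end{theorem}

An investor can always wait in cash, so $U_k(t,(G_k,0))$ is nonincreasing in $t$. For a priority goal, the times at which it equals $w_kG_k$ therefore form an interval $[T_k-\ell^c_k,T_k]$. These are the times from which staying at $(G_k,0)$ is optimal.

\begin{theorem}\label{thm:window}
Let $k<K$ be a priority goal. Then
\[
\lim_{c\downarrow0}\ell_k^c\log(1/c)=\frac{\log^2(w_k/q_k)}{8\gamma^2}.
\]
Moreover, let $c>0$ be arbitrary, $t\in[T_{k-1},T_k]$, and $\lambda:=\sqrt{w_k/q_k}$. Then $\ell^c_k\ge T_k-t$ whenever
\begin{equation}\label{eq:explicit}
\Big(G_k+\lambda^{-1}\sum_{j>k}G_j\Big)\,\E\big[(\xi^0(t,T_k)-\lambda)^+\big]<\min_{t\le u\le T_k}c(u).
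\end{equation}
\end{theorem}

The proofs have three stages.
\begin{enumerate}
\item Section \ref{sec:cost} bounds the loss from fees in terms of the distance to the target.
\item Section \ref{sec:track} finds the time at which this distance falls to $c$ times a power of $L$.
\item Section \ref{sec:last} shows that cash-out follows within a further time $o(1/L)$.
\end{enumerate}

\section{The loss from fees near a target}\label{sec:cost}

We first approximate continuous trading with an error proportional to the distance from a reference level $z^*$.

\begin{lemma}\label{lem:discrete}
Let $z^*=0$, or let $z^*=G_k$ for a priority goal $k$. For small $\eta>0$, $t\in[T_{k-1},T_k)$, and $z\ge0$, divide $[t,T_k]$ into $\lceil(T_k-t)\eta^{-8}\rceil$ equal periods. There is a frictionless strategy from $(t,z)$ that holds a constant number of shares in each period and whose wealth $\hat Z=Z(T_k-)$ satisfies
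\[
\E\big[U^0_k(T_k,\hat Z)+C\eta|\hat Z-z^*|\big]\ge U^0_k(t,z)-\eta|z-z^*|-e^{-1/\eta}.
\]
\end{lemma}

\begin{proposition}\label{prop:global}
For all $k,t,x$ and $0<\eta\le1/L$,
\[
0\le U^0_k(t,z)-U_k(t,x)\le C(\eta z+c\eta^{-8}).
\]
\end{proposition}

From now on, fix a priority goal $k$ and drop the index from $T_k$, $G_k$, $w_k$, $q_k$, $I_k$, $s^*_k$, $\Lambda_k$, and $\cI_k$. Write $\tau:=T-t$, and call $d:=x_0+x_1-G$ the \emph{surplus} of $x$. Center the value functions at the target:
\[
v(t,x):=U_k(t,x)-wG,\qquad g(t,d):=U^0_k(t,G+d)-wG,\qquad\Psi(t,y):=\Phi_k(t,y)+Gy-wG.
\]
Then
\begin{equation}\label{eq:conj}
v(t,x)\le g(t,d)=\min_{y\ge0}\,[\Psi(t,y)+yd],
\end{equation}
and the minimum is attained in $[0,\bar w]$. By (D5), and by (D4) applied to holding stock until the best later deadline,
\begin{equation}\label{eq:terminal}
g(T,d)=wd\quad(d\le0),\qquad (qd-Cd^2)^+\le g(T,d)\le qd\quad(d\ge0).
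\end{equation}
Holding cash gives $g(t,d)\ge g(T,d)$. In particular, $\Psi\ge0$.

\begin{lemma}\label{lem:tail}
Uniformly for $y$ in a compact subset of $(0,\infty)$ and for small $\tau>0$,
\[
\tau^4e^{-I(y)/\tau}\le\Psi(t,y)\le Ce^{-I(y)/\tau}.
\]
If $q>0$, then also $\Psi(t,y)\ge\tau^4$ for all $y\in[0,q]$.
\end{lemma}

\begin{proposition}\label{prop:local}
Fix $0<s_1<s^*$, and let $\tau L$ range over a compact subset of $(0,\infty)$. For $|d|\le G/2$ and $c^{1/9}\le\eta\le L^{-2}$,
\[
0\le g(t,d)-v(t,x)\le CL\eta\big(|d|+e^{-s_1/\tau}\big)+Cc\eta^{-8}.
\]
\end{proposition}

\section{The approach to the target}\label{sec:track}

Start the optimal strategy from any state, and let $Y$ be a dual process attaining $U^0$ at that state. On $[T_{j-1},T_j)$, define the \emph{duality gap}
\[
B(t):=\Phi_j(t,Y(t))+Y(t)Z(t)-U_j(t,X(t)).
\]
By (D2), \eqref{eq:drift}, and the inequalities in (D4), $B$ is a nonnegative supermartingale, also across deadlines. Its initial value is the loss from fees. On $[T_{k-1},T)$,
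\[
B(t)=\Psi(t,Y(t))+Y(t)d(t)-v(t,X(t)).
\]
When the gap is small, the dual variable determines the size of the surplus.

\begin{lemma}\label{lem:static}
Fix $0<s_1<s^*$, and let $y$ and $\tau L$ range over a compact subset of $(0,\infty)$. If $\Psi(t,y)+yd-g(t,d)\le B$, then
\[
|d|\le CL\big(e^{-I(y)/\tau}+B\big),\qquad \tau^4e^{-I(y)/\tau}\le C\big(|d|+B+e^{-s_1/\tau}\big).
\]
\end{lemma}

As the surplus shrinks, the gap eventually becomes too large for this lemma to be useful. We then choose a new dual process, whose gap is smaller by Proposition \ref{prop:local}. Iterating gives the following.

\begin{proposition}\label{prop:track}
Let $0<a_1<a_2<s^*$. There are stopping times $\hat\rho$ such that, on $\{a_1\le\Lambda\le a_2\}$ and outside an event of probability $o(1)$,
\[
cL^{67}\le|d(\hat\rho)|\le cL^{72},\qquad|(T-\hat\rho)L-\Lambda|\le L^{-1/4},
\]
and $d(\hat\rho)<0$ if $q=0$.
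\end{proposition}

\section{The last trades}\label{sec:last}

Fix $0<s_0<s_1<s^*$. Throughout this section, $t$ satisfies $s=s(t):=(T-t)L\in[s_0,s_1]$, and $\epsilon:=L^{-1/2}$. The \emph{net surplus} $D:=d-c(t)$ is the surplus left after one trade. Put
\[
N(t,d):=\max\{v(t,x):x_0+x_1=G+d\},
\]
so that $(t,x)\in\cI$ if and only if $v(t,x)=N(t,D)$.

Near the target, the value function turns out to be almost piecewise linear. Its two slopes are the solutions of $I(y)=s$:
\[
y_-(s):=we^{-\gamma\sqrt{2s}},\qquad y_+(s):=qe^{\gamma\sqrt{2s}},\qquad\psi_s(d):=\min\{y_-(s)d,\;y_+(s)d\}.
\]
If $q=0$, only the negative side matters, and we set $y_+:=y_-/2$ instead. In both cases $q<y_+<y_-<w$, with differences bounded below on $[s_0,s_1]$. A surplus or net surplus is called \emph{relevant} if it is nonpositive or if $q>0$. Below, $C$ and $\delta$ do not depend on the auxiliary constants $m$ and $n$, although the required smallness of $c$ may.

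\begin{lemma}\label{lem:linear}
For all $u\in[t,T]$ and $d\ge-G$,
\begin{equation}\label{eq:upper}
g(u,d)\le\psi_s(d)+\epsilon|d|+c/L.
\end{equation}
For relevant $D$ and every sufficiently large $n$,
\begin{align}
N(t,D+c(t))&\ge\psi_s(D)-C\epsilon|D| &&\text{if }|D|<cL^{80},\label{eq:low1}\\
|v(t,x)-\psi_s(D)|&\le C(\epsilon|D|+c) &&\text{if }|D|\le cL^{79},\label{eq:low2}\\
v(t,x)&\ge\psi_s(D)-C|D|/n^2 &&\text{if }|D|\le nc\text{ and }x_1\ge n^4c\sqrt L.\label{eq:low3}
\end{align}
\end{lemma}

\begin{proposition}[Trading regions]\label{prop:regions}
There is $n_0$ such that the following hold for every $n\ge n_0$.
\begin{enumerate}
\item For all $u\in[t,T]$, we have $v(u,(G,0))=0$ and $(u,(G,0))\notin\cI$.
\item Let $x_1\ge n^4c\sqrt L$. If $D$ is relevant and $0<|D|\le nc$, the investor does not trade. If $D=0$, she trades to $(G,0)$.
\item An optimal trade made at a relevant net surplus with $n_0c\le|D|\le nc$ leaves a stock holding of at least $nc\sqrt L$.
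\end{enumerate}
\end{proposition}

\begin{proposition}[Absorption]\label{prop:absorb}
Start the optimal strategy from $(t,x)\notin\cI$ with $s(t)\in[2s_0,s_1]$ and a relevant $D$ satisfying $cL\le|D|\le cL^{73}$. For every $\beta>0$, the probability that the investor sells a positive holding before $t+\beta/L$, arrives at $(G,0)$, and stays there until $T$ tends to one, uniformly in $(t,x)$.
\end{proposition}

We can now prove the main results.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Parts (2) and (3) concern only the frictionless problem and are proved in Appendix \ref{app:law}. In particular, $\p(\Lambda=s^*)=0$.

On $\{a_1\le\Lambda\le a_2\}$, apply Proposition \ref{prop:track}. Then apply Proposition \ref{prop:absorb} at $\hat\rho$, with $s_0=a_1/4$ and $s_1\in(a_2,s^*)$. This gives the convergence and the final sale on this event. At $T$, the investor withdraws $G$ because $w>q$, and has nothing left to trade. Letting $a_1\downarrow0$ and $a_2\uparrow s^*$ proves (1) on $\{\Lambda>0\}$.

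It remains to consider $\{\Lambda=0\}$. Fix $s\in(0,s^*)$, put $t=T-s/L$, and let $B$ be the gap of $Y^*$. If $\rho^c_k<t$, then $B(t)=\Psi(t,Y^*(t))$ by Proposition \ref{prop:regions}(1). On $\{\Lambda=0\}$, we have $I(Y^*(t))\to0$, so Lemma \ref{lem:tail} gives $\Psi(t,Y^*(t))\ge c^{1/18}$ for small $c$, almost surely. On the other hand, Proposition \ref{prop:global} with $\eta=c^{1/9}$ gives $\E B(t)\le Cc^{1/9}$. Hence $\p(\Lambda=0,\ \rho_k^c<t)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
Proposition \ref{prop:regions}(1) gives $\liminf L\ell^c_k\ge s^*$. Conversely, let $s>s^*$ and $\tau=s/L$. By Lemma \ref{lem:tail},
\[
g(t,0)=\min_y\Psi(t,y)\ge\tau^4c^{s^*/s}.
\]
Apply Proposition \ref{prop:local} with $\eta=c^\alpha$, $\alpha=(1-s^*/s)/9$, and $s_1>s^*-\alpha s$. The error is at most $C(Lc^{\alpha+s_1/s}+c^{\alpha+s^*/s})=o(\tau^4c^{s^*/s})$. Thus $v(t,(G,0))>0$, and $\limsup L\ell^c_k\le s^*$.

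For \eqref{eq:explicit}, take $y=\sqrt{wq}$, $u\in[t,T]$, and $\xi=\xi^0(u,T)$. By (D2) and (D3),
\[
\Psi(u,y)/y\le G\,\E(\xi-\lambda)^++\sum_{j>k}G_j\,\E(\lambda^{-1}-\xi)^+ .
\]
The lognormal law satisfies $\E(\lambda^{-1}-\xi)^+=\lambda^{-1}\E(\xi-\lambda)^+$, and this quantity increases with $T-u$. Hence \eqref{eq:explicit} gives $\Psi(u,y)-yc(u)<0$. By \eqref{eq:conj}, any trade from $(G,0)$ then has negative value. Waiting has value zero, so the optimal strategy never trades.
\end{proof}

\section{The benchmark case}\label{sec:bench}

The example of \citet{bhz} has $r=0$, $\mu=0.3$, $\sigma=0.4$, $c=0.02$, and
\[
(T_1,T_2)=(1,2),\qquad(G_1,G_2)=(3,6),\qquad(w_1,w_2)=(1,0.2).
\]
Here $q_1\approx0.27$, so both goals are priority goals. We have $\lambda\approx1.925$ and $s_1^*\approx0.38$.

At $t=0.84$, the Black--Scholes formula gives about $0.013$ for the left-hand side of \eqref{eq:explicit}. Therefore staying at $(3,0)$ is optimal throughout $[0.84,1]$. This agrees with the continuation region that they observe near wealth $3$ at $t=0.9$. It also shows that the purchase from $(3,0)$ that they report at $t=0.5$ cannot occur during the last eight weeks. The leading term $s^*_1/L\approx0.10$ underestimates the window at this fee, so the explicit bound is the more useful statement for moderate costs.

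\appendix

\section{Proofs of the loss estimates}

\begin{proof}[Proof of Lemma \ref{lem:discrete}]
{\bf Step 1}. We smooth the dual function. Let $\log\zeta$ have density
\[
p(a)=\frac1{2\eta^2}\exp\big(-|a-\log(1-\eta^4)|/\eta^2\big).
\]
Then $\E\zeta=1$ and $\E[1+\zeta;\,|\log\zeta|>2\eta]\le Ce^{-2/\eta}$. Define
\[
F_t(y):=\E\,\Phi_k(t,y\zeta),\qquad f_t(z):=\inf_{y\ge0}\,[F_t(y)+yz].
\]
Jensen's inequality gives $f_t\ge U^0_k(t,\cdot)\ge0$. By (D2), for every constant $\nu$,
\begin{equation}\label{eq:subF}
F_t(y)\le\E\,F_{t+h}\big(y\xi^\nu(t,t+h)\big).
\end{equation}
By (D1)--(D3), $\Phi_k(t,y)=\int(a-y)^+\,\mathfrak m(\dd a)$ for a nonzero measure $\mathfrak m$ on $(0,\bar w]$ with mass at most $C$. Consequently,
\[
y^2F_t''(y)=\int a\,p(\log(a/y))\,\mathfrak m(\dd a).
\]
This function is positive, and its logarithm is $\eta^{-2}$-Lipschitz in $\log y$. Integrating $F_t''$ over $(y,\infty)$ yields
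\begin{equation}\label{eq:Rbound}
-F_t'(y)\ge\tfrac12\eta^2\,yF_t''(y).
\end{equation}

{\bf Step 2}. Let $h\le\eta^8$. We claim that for each $z$ there is $\pi\in[0,z]$ such that $Z':=z+\pi(S(t+h)/S(t)-1)$ satisfies
\begin{equation}\label{eq:onestep}
\E[f_{t+h}(Z')+\eta Z']\ge f_t(z)+\eta z-Ce^{-1/(4\eta^2)}.
\end{equation}
Write $F=F_{t+h}$. If $z\ge-F'(0+)$, then $f_{t+h}(z)=\sum_{j\ge k}w_jG_j\ge f_t(z)$. If $z\le-F'(2\bar w)$, then $f_t(z)\le F_t(2\bar w)+2\bar wz\le C\p(\zeta<1/2)$. In both cases, $\pi=0$ works.

Otherwise $z=-F'(y)\le C$ for some $y\in(0,2\bar w)$. Set
\[
R:=yF''(y),\qquad\pi:=\min\{z,\mu R/\sigma^2\},\qquad\nu:=\mu-\sigma^2\pi/R,\qquad\xi:=\xi^\nu(t,t+h).
\]
Since $\nu(z-\pi)=0$, we have $\E[\xi Z']=z$. By \eqref{eq:Rbound}, $R\le C\pi\eta^{-2}$.

Let $\Delta W=W(t+h)-W(t)$. On $\{|\Delta W|\le\eta^3\}$, the Lipschitz property in Step 1 gives
\[
F'(y\xi)-F'(y)=R(\xi-1)+O\big(R\eta^{-2}(\xi-1)^2\big).
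\]
By the choice of $\nu$, the terms linear in $\Delta W$ cancel in $\omega:=Z'+F'(y\xi)$. Therefore
\[
|\omega|\le CR\eta^{-2}\big(h+(\Delta W)^2\big)\le CR\eta^4.
\]
The convex function $a\mapsto F(a)+aZ'$ has derivative $\omega$ at $y\xi$, and second derivative at least $R/(4y)$ on $\{|a/y-1|\le\eta^2\}$. Its minimizer thus lies in this interval, and
\[
F(y\xi)+y\xi Z'-f_{t+h}(Z')\le2y\omega^2/R.
\]
The expectation of the right-hand side over $\{|\Delta W|\le\eta^3\}$ is at most
\[
CRh^2\eta^{-4}\le C\pi h\eta^2\le\eta\mu\pi h\le\eta\,\E[Z'-z].
\]
On the complement, the left-hand side is at most $C+y\xi Z'$. By the Cauchy--Schwarz inequality, this contributes at most $Ce^{-1/(4\eta^2)}$. Finally, $\E[F(y\xi)+y\xi Z']\ge F_t(y)+yz\ge f_t(z)$ by \eqref{eq:subF}. This proves \eqref{eq:onestep}.

{\bf Step 3}. We show that
\begin{equation}\label{eq:termsmooth}
f_{T_k}(z)\le U^0_k(T_k,z)+C\eta|z-z^*|+Ce^{-2/\eta}.
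\end{equation}
For $z^*=0$, let $y\le\bar w$ attain $U^0_k(T_k,z)$, test $f_{T_k}(z)$ with $ye^{2\eta}$, and use that $\Phi_k$ is bounded and nonincreasing.

For $z^*=G$, the identity $\E\zeta=1$ gives
\[
F_T(y')+y'z=wG+\E\,\Psi(T,y'\zeta)+y'(z-G).
\]
Here $\Psi(T,y)=G(y-w)^++\Phi_{k+1}(T,y)$ vanishes on $[q,w]$, is nonincreasing on $[0,w]$, and is at most $C(1+y)$. If $z<G$, the minimum in \eqref{eq:conj} is attained at $y=w$; take $y'=we^{-2\eta}$. If $z\ge G$, it is attained at some $y\le q$; take $y'=ye^{2\eta}$. In both cases $\Psi(T,y'\zeta)\le\Psi(T,y)$ on $\{|\log\zeta|\le2\eta\}$, which gives \eqref{eq:termsmooth}.

The choice of $\pi$ in Step 2 is measurable in $z$. Summing \eqref{eq:onestep} over the periods and applying \eqref{eq:termsmooth} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:global}]
The first inequality is (D4). For the second, we use backward induction on $k$. At $T_k$, sell all stock, withdraw the maximizer in (D5), and apply the induction hypothesis to the remaining cash. For either choice of $z^*$, this gives
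\[
U_k(T_k,x)\ge U^0_k(T_k,z)-C(\eta|z-z^*|+c\eta^{-8}).
\]
If the sale is unaffordable, the bound holds because $U^0_k\le\bar wz$.

For $t<T_k$, set aside the fees for the trading dates in Lemma \ref{lem:discrete}. They total at most $Cc\eta^{-8}$, and the claim is again trivial if $z$ does not cover them. Otherwise, run the strategy of that lemma with the remaining wealth. Since $e^{-1/\eta}\le c$ and $U^0_k$ is Lipschitz,
\begin{equation}\label{eq:loss}
U^0_k(t,z)-U_k(t,x)\le\eta|z-z^*|+C\eta\,\E|\hat Z-z^*|+Cc\eta^{-8}.
\end{equation}
Take $z^*=0$ and use $\E\hat Z\le Cz$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Let $\xi=\xi^0(t,T)$ and $Y=y\xi$. For bounded $a$ and $a'=a+O(\tau)$, we use the Gaussian bounds
\[
\delta\sqrt\tau\,e^{-(a^+)^2/(2\gamma^2\tau)}\le\p(\gamma W(\tau)\ge a')\le Ce^{-(a^+)^2/(2\gamma^2\tau)}.
\]
Weighting $\p$ by $\xi$ shifts the mean of $\log Y$ by $O(\tau)$. Hence (D2) gives
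\[
\Psi(t,y)\le\E\,\Psi(T,Y)\le C\,\E[1+Y;\,Y\notin[q,w]]\le Ce^{-I(y)/\tau}.
\]

For the lower bound, let $\phi(a)=a^+\wedge1$ and consider the claims
\[
H_1=-\tau^2\phi\big(\tau^{-1}\log(Y/w)\big),\qquad H_2=\tau^2\phi\big(\tau^{-1}\log(q/Y)-1\big),
\]
the second only if $q>0$. Each is a nondecreasing, $\gamma\tau$-Lipschitz function of $W(T)-W(t)$. The portfolio replicating $G+H_i$ has wealth at least $G-\tau^2$ and stock holding in $[0,\gamma\tau/\sigma]$. It is therefore feasible for small $\tau$. By \eqref{eq:conj} and (D4),
\[
\Psi(t,y)\ge g(t,\E[\xi H_i])-y\,\E[\xi H_i]\ge\E[g(T,H_i)-YH_i].
\]
By \eqref{eq:terminal}, the integrand is nonnegative. It is at least $\delta\tau^3$ on $\{Y\ge we^\tau\}$ for $i=1$, and on $\{Y\le qe^{-2\tau}\}$ for $i=2$. The better of the two claims gives the lower bound.

If $q>0$, then $\Psi(t,q)\ge\tau^4>\Psi(t,\sqrt{wq})$ for small $\tau$. The last assertion follows by convexity.
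\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
We estimate $\hat d:=\hat Z-G$ in \eqref{eq:loss}. The strategy there starts from a surplus $d'=d-O(c\eta^{-8})$. Fix $y^\circ$ with $I(y^\circ)>s_1$ and let $Y=y^\circ\xi^0(t,T)$, so that $\E[Y\hat d]=y^\circ d'$. By \eqref{eq:terminal},
\[
g(T,\hat d)+\tau|\hat d|-Y\hat d
\]
is nonpositive on $\{q+\tau\le Y\le w-\tau\}$. It is always at most $C(1+Y)+\hat Z\mathbf 1_{\{Y<\tau\}}$, because $g$ is bounded and $\hat d\ge-G$. Moreover, $\E\hat Z^2\le C$ and $\p(Y<\tau)\le e^{-2s_1/\tau}$ for small $\tau$. Thus
\[
\E\,g(T,\hat d)+\tau\E|\hat d|\le C(|d'|+e^{-s_1/\tau}).
\]
Lemma \ref{lem:discrete} and $g(t,d')\ge-w|d'|$ give
\[
\E\,g(T,\hat d)+C\eta\,\E|\hat d|\ge-C|d'|-c.
\]
Since $\eta=o(\tau)$, subtraction yields $\E|\hat d|\le CL(|d|+e^{-s_1/\tau}+c\eta^{-8})$. Insert this in \eqref{eq:loss}.
\end{proof}

\section{Proofs of the approach to the target}

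Throughout this appendix, $y^\circ$ is fixed with $I(y^\circ)>s_1$.

\begin{proof}[Proof of Lemma \ref{lem:static}]
By \eqref{eq:conj}, every $y'\ge0$ satisfies
\[
\Psi(t,y)+(y-y')d\le\Psi(t,y')+B.
\]
For the first bound, take $y'=y-\operatorname{sgn}(d)/L$ and use $\Psi\ge0$, Lemma \ref{lem:tail}, and $|I(y')-I(y)|\le C\tau$. For the second, take $y'=y^\circ$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:track}]
Choose $a_2<a_3<s_1<s^*$, and set
\[
t_0:=T-20s_1/L,\qquad t_1:=T-a_1/(4L),\qquad b_j:=c\exp\big((17/18)^jL\big).
\]
Then $b_1=c^{1/18}$ and $b_{j+1}=b_j(c/b_j)^{1/18}$. Let $J$ be the first index with $b_J\le cL^{72}$. Then $J=O(\log L)$ and $b_J>cL^{68}$. Define
\[
\rho_j:=\inf\{u\ge t_0:|d(u)|\le b_j\}\wedge T,\qquad\lambda_j:=(T-\rho_j)\log(1/b_j).
\]
For any positive dual process, $\log Y$ has bounded drift and volatility. By the exponential martingale inequality, its oscillation over a time interval of length at most $20s_1/L$ exceeds $L^{-2/5}$ with probability at most $C/L$.

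{\bf Step 1}. We begin with a pathwise statement. Let $t'\in[t_0,t_1)$, $\lambda\in[a_1/2,a_3]$, and $|d(t')|>b_j$, with $\rho_j>t'$. Suppose a dual process and its gap satisfy
\begin{equation}\label{eq:good}
B(u)\le b_j/L^2,\qquad|I(Y(u))-\lambda|\le L^{-1/3},\qquad u\in[t',t_1].
\end{equation}
We claim that
\begin{equation}\label{eq:step}
b_j/2\le|d(\rho_j)|\le b_j,\qquad|\lambda_j-\lambda|\le2L^{-1/3},\qquad d(\rho_j)<0\ \text{ if }q=0.
\end{equation}
The second condition in \eqref{eq:good} confines $Y$ to a compact subset of $(0,\infty)$. Whenever $|d(u)|\ge b_j/2$, the terms $B$ and $e^{-s_1/\tau}$ in Lemma \ref{lem:static} can be absorbed, which gives
\begin{equation}\label{eq:implied}
(T-u)\log(1/|d(u)|)=I(Y(u))+O(L^{-1}\log L).
\end{equation}
This cannot hold at $u=t_1$, where the left-hand side would be at most $a_1/4$. Hence $\rho_j\le t_1$.

If $q=0$, then $v\le0$ and $B\ge Yd$, so $d<-b_j$ on $[t',\rho_j)$. For any $q$, the remaining goals are not secured at $\rho_j$, so $d$ jumps by at most one fee there. This gives the first and third assertions in \eqref{eq:step}. The second follows from \eqref{eq:implied} at $\rho_j$.

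{\bf Step 2}. Take $j=1$, $t'=t_0$, $Y=Y^*$, and $\lambda=\Lambda$. By Proposition \ref{prop:global}, the initial gap is at most $Cc^{1/9}$. The maximal inequality for $B$ and the oscillation bound show that \eqref{eq:good} holds on $\{a_1\le\Lambda\le a_2\}$ outside an event of probability $C/L$. The second bound in Lemma \ref{lem:static} then gives $|d(t_0)|\ge\delta L^{-4}c^{1/20}>b_1$. Thus \eqref{eq:step} holds for $j=1$.

{\bf Step 3}. Let $j<J$. Condition on a state $(t,x)$ at $\rho_j$ with $b_j/2\le|d|\le b_j$ and $\lambda_j\in[a_1/2,a_3]$, and with $d<0$ if $q=0$. Then $t\in[t_0,t_1)$ and $e^{-s_1/\tau}=o(|d|)$. Let $y\le\bar w$ attain the minimum in \eqref{eq:conj}. Comparison with $y^\circ$ gives
\[
\Psi(t,y)+yd\le y^\circ d+o(|d|).
\]
If $d<0$, this forces $y\ge y^\circ/2$. If $d>0$, it forces $\Psi(t,y)<\tau^4$, and hence $y>q>0$. We may therefore apply Lemma \ref{lem:static} with $B=0$ to obtain $I(y)=\lambda_j+O(L^{-1}\log L)$.

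Let $Y$ be an optimal dual process from $(t,y)$. By Proposition \ref{prop:local} with $\eta=(c/b_j)^{1/9}$, its initial gap is at most
\[
CLb_j(c/b_j)^{1/9}=CLb_{j+1}(c/b_j)^{1/18}\le Cb_{j+1}/L^3.
\]
Thus \eqref{eq:good} holds for $j+1$, with $t'=t$ and $\lambda=\lambda_j$, with probability at least $1-C/L$. Hence so does \eqref{eq:step}. This conclusion concerns $X$ alone, so no measurable choice of $Y$ is needed.

By the strong Markov property and induction, $|\lambda_J-\Lambda|\le2JL^{-1/3}$ on $\{a_1\le\Lambda\le a_2\}$, outside an event of probability $CJ/L$. Since $\log(1/b_J)=L-O(\log L)$, the time $\hat\rho=\rho_J$ has the required properties.
\end{proof}

\section{Proofs of the last trades}

We first record two facts about a portfolio that is not traded.

\begin{lemma}\label{lem:hold}
Let $\tau=T-t$ be small, and let $\rho\in[t,T]$ be a stopping time before which no trade occurs. Let $Q=d$, or let $Q=D$ and assume $x_0\le G$. If $\psi(z)=\bar yz-\kappa|z|$, with $\bar y$ and $\kappa$ in a compact subset of $(0,\infty)$, then
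\[
\E\,\psi(Q(\rho))\le\psi(Q(t))+C\sqrt\tau\,|Q(t)|,
\]
where $Q(\rho)$ is taken before any trade at $\rho$.
\end{lemma}

\begin{proof}
It suffices to prove
\begin{equation}\label{eq:hold}
|\E Q(\rho)-Q(t)|\le C\sqrt\tau\,\E|Q(\rho)|.
\end{equation}
Indeed, this gives both $\E\psi(Q(\rho))\le\bar yQ(t)-(\kappa-C\sqrt\tau)\E|Q(\rho)|$ and $\E|Q(\rho)|\ge(1-C\sqrt\tau)|Q(t)|$.

Write $Q=X_1-a$, where $a(u)$ is $G-x_0$ or $G-x_0+c(u)$. If $a$ is a nonpositive constant, then $0\le X_1\le Q$, and \eqref{eq:hold} follows because $e^{-\mu u}X_1(u)$ is a martingale.

Otherwise $a>0$ and $|a'|\le|r|a$, so the drift of $Q$ is bounded in absolute value by $C(X_1+a)$. Put $l=a(t)\sqrt\tau$ and
\[
f(u,z):=\Big(1+\frac{u-t}\tau\Big)\big(\sqrt{z^2+l^2}-l\big).
\]
Then $0\le f\le2|z|$, $|f_z|\le2$, and $f_u,f_{zz}\ge0$. If $|Q|\ge l$, then $f_u\ge\delta|Q|/\tau\ge\delta(X_1+a)/\sqrt\tau$. If $|Q|\le l$, then $X_1$ and $a$ are comparable to $a(t)$, so $X_1^2f_{zz}\ge\delta(X_1+a)/\sqrt\tau$. For small $\tau$, It\^o's formula therefore gives
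\[
\E\int_t^\rho(X_1+a)\,\dd u\le C\sqrt\tau\,\E|Q(\rho)|,
\]
which implies \eqref{eq:hold}.
\end{proof}

\begin{lemma}\label{lem:exit}
Let $s(t)\in[s_0,s_1]$, $c\le b\le G$, $0<|D|<b$, and $\alpha:=b\sqrt L/x_1\le s_0/2$. For the untraded portfolio, let $\rho$ be the exit time of $|D(\cdot)|$ from $(0,b)$, capped at $t+\alpha/L$. Then $X_1\ge x_1/2$ up to $\rho$, and
\[
\p(|D(\rho)|=b)\le C|D|/b,\qquad\p(0<|D(\rho)|<b)\le C\alpha|D|/b.
\]
Suppose also that $v(u,x')\ge\psi_{s(u)}(b\operatorname{sgn}D)-\beta b$, with $\beta\ge0$, for all $u\in[t,t+\alpha/L]$ and all $x'$ with net surplus $b\operatorname{sgn}D$. Then
\begin{equation}\label{eq:gamble}
v(t,x)\ge\psi_s(D)-C(\alpha+\beta)|D|.
\end{equation}
\end{lemma}

\begin{proof}
Up to $\rho$, we have $|X_1-x_1|\le2b\le x_1/2$, and the drift of $D$ is $O(x_1)$. The drift of $|D|(b-|D|)$ is therefore at most $-\sigma^2x_1^2/8$. It follows that $\E[\rho-t]\le C|D|b/x_1^2$, and hence $|\E D(\rho)-D|\le C\alpha|D|$. As $D$ does not change sign, both probability bounds follow from Markov's inequality.

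Selling everything shows that $v(\rho,X(\rho))\ge-w|D(\rho)|$. Since $y_\pm$ are Lipschitz on $[s_0/2,s_1]$, the supermartingale property gives
\[
v(t,x)\ge\E\,\psi_s(D(\rho))-C(\alpha+\beta)b\,\p(|D(\rho)|=b)-Cb\,\p(0<|D(\rho)|<b).
\]
The function $\psi_s$ is linear on each half-line, so \eqref{eq:gamble} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
For \eqref{eq:upper}, test \eqref{eq:conj} with $y=y_--\epsilon$ if $d\le0$, and with $y=y_++\epsilon$ if $d>0$. Then $I(y)\ge s+\delta\epsilon$, so $\Psi(u,y)\le Cce^{-\delta\sqrt L}\le c/L$.

Next, let $d$ be relevant with $|d|\le2cL^{80}$. We claim that
\[
\Psi(t,y)+yd\ge\psi_s(d)-\epsilon|d|,\qquad y\in[0,\bar w].
\]
This follows from $\Psi\ge0$, unless $d<0$ and $y>y_-+\epsilon$, or $d>0$ and $y<y_+-\epsilon$. In these two cases, Lemma \ref{lem:tail} gives $\Psi(t,y)\ge\tau^4ce^{\delta\sqrt L}\ge\bar w|d|$, which also suffices. Hence $g(t,d)\ge\psi_s(d)-\epsilon|d|$.

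Proposition \ref{prop:local} with $\eta=L^{-2}$ gives $g-v\le C(|d|/L+cL^{16})$. Therefore
\[
v(t,x)\ge\psi_s(D)-C\epsilon|D|\qquad\text{for relevant $D$ with }|D|=cL^{80}.
\]
Since $s_0$ is arbitrary, each bound that we obtain also holds with $s_0/2$ in its place.

Apply \eqref{eq:gamble} with $b=cL^{80}$, $x_1=G/2$, and $\beta=C\epsilon$. This proves \eqref{eq:low1}; the case $D=0$ follows by selling. Using $v(t,x)\ge N(t,D)$ and \eqref{eq:low1} at $D-c(t)$ gives the lower bound in \eqref{eq:low2}. The upper bound follows from \eqref{eq:upper}. Finally, \eqref{eq:gamble} with $b=n^2c$, $\alpha\le n^{-2}$, and $\beta=C(\epsilon+n^{-2})$ proves \eqref{eq:low3}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regions}]
Start from $(u,x)$ with $u\in[t,T]$, keeping $s=s(t)$ fixed. Let $\rho$ be the time of the first optimal trade, or $T$ if there is none. In this proof, $X$, $d$, and $D$ refer to the untraded portfolio. We have $v(u,x)=\E\,v(\rho,X(\rho))$. Either $v(\rho,X(\rho))\le N(\rho,D(\rho))$, or $\rho=T$ and $v(T,X(T))\le\chi(X(T))$, where
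\[
\chi(x):=-w(G-x_0)^++q\big[(x_0-G)^++x_1\big].
\]
Here we used $U_{k+1}(T,x)\le qz$. For $k=K$, the final sale is included in the first alternative. Note that
\begin{equation}\label{eq:chi}
\chi(x)\le\min\{qd,wd\}\le\psi_s(d)-\delta|d|.
\end{equation}

{\bf Step 1}. The slopes of $\psi_s$ are bounded below, so \eqref{eq:upper} gives
\[
N(\rho,D(\rho))\le\psi_s(d(\rho))+\epsilon|d(\rho)|-\delta c.
\]
Together with \eqref{eq:chi} and Lemma \ref{lem:hold}, this yields
\begin{equation}\label{eq:U0}
v(u,x)\le\psi_s(d)+C\epsilon|d|-\delta\,\E\big[|d(T)|\wedge c\big].
\end{equation}
The events $\{S(T)\ge S(u)\}$ and $\{S(T)\le S(u)\}$ both have probability at least $1/3$. Hence $\p(|d(T)|\ge|d|)\ge1/3$, and
\begin{equation}\label{eq:U1}
N(u,d)\le\psi_s(d)+C\epsilon|d|-\delta(|d|\wedge c).
\end{equation}
Thus $N(u,0)=v(u,(G,0))=0>N(u,-c(u))$, which proves (1). For $u<T$, \eqref{eq:U0} also shows that $(G,0)$ is the only maximizer in $N(u,0)$.

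{\bf Step 2}. If $x_0\le G$ and $y\in\{y_-,y_+\}$, then
\[
\chi(X(T))\le yD(T)+yc(T)-(w-y)(G-x_0).
\]
Hence there is a constant $n_1$ such that $\chi(X(T))\le\psi_s(D(T))-c$ whenever $x_0\le G-n_1c$. For such positions, \eqref{eq:U1} and Lemma \ref{lem:hold} give
\begin{equation}\label{eq:U2}
v(t,x)\le\psi_s(D)+C\epsilon|D|-\delta\,\E\big[|D(\rho)|\wedge c\big].
\end{equation}

Let $x_1\ge n^4c\sqrt L$. If $D$ is relevant and $0<|D|\le nc$, then \eqref{eq:low3} and \eqref{eq:U1} give
\[
v(t,x)-N(t,D)\ge(\delta/n-C/n^2-C\epsilon)|D|>0,
\]
provided that $n_0$ is large. If $D=0$, then \eqref{eq:U2} applies and gives $v(t,x)\le0=N(t,0)$. The investor therefore trades, and by Step 1 she moves to $(G,0)$. This proves (2).

{\bf Step 3}. For (3), let $x$ be the position after the trade and $D$ its net surplus. Then $D$ is relevant, $n_0c/2\le|D|\le2nc$, and \eqref{eq:low1} gives
\begin{equation}\label{eq:post}
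v(t,x)=N(t,D+c(t))\ge\psi_s(D)-o(c).
\end{equation}
Suppose $x_1<nc\sqrt L$, and let $A:=\{\sup_{u\in[t,T]}|D(u)-D|\le c\}$. Since $T-t\le s_1/L$, Brownian scaling bounds $\p(A)$ below by a positive number that depends on $n$ but not on $c$. If $x_0\le G-n_1c$, then \eqref{eq:U2} contradicts \eqref{eq:post}.

Otherwise $x_1\le(n+n_1)c$. Then $\E\sup_u|D(u)-D|=o(c)$ and $\p(A)\to1$. By \eqref{eq:chi} and \eqref{eq:U1},
\[
v(\rho,X(\rho))-\psi_s(D(\rho))-C\epsilon|D(\rho)|
\]
is always at most $Cc$. On $A$, it is at most $-\delta c$ if $n_0$ is large. Taking expectations gives $v(t,x)\le\psi_s(D)-\delta c+o(c)$, again contradicting \eqref{eq:post}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:absorb}]
Fix a large constant $m$ and put $\bar t=T-s_0/L$.

{\bf Step 1}. We show that the net surplus quickly falls to order $mc$. The process $M(u):=v(u,X(u))$ is a continuous martingale on $[t,\bar t]$. Set $t_0=t$, and let $t_{i+1}$ be the first time after $t_i$ at which $|M|$ has doubled or halved, capped at $\bar t$. Let $t_*$ be the first $t_i$ at which $|M|\le mc$, $|M|\ge cL^{75}$, or $t_i=\bar t$.

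Let $y(u)=y_\pm(s(u))$, according to the sign of $D(t)$. On $[t,t_*]$, we have $mc/2\le|M|\le2cL^{75}$, and the jumps of $D$ are single fees. By \eqref{eq:low2}, $D$ can therefore neither change sign nor reach size $cL^{79}$. Moreover, $|D|$ is comparable to $|M|$, and
\begin{equation}\label{eq:DM}
D(u)=M(u)/y(u)+O(\epsilon|M(u)|+c).
\end{equation}

Write $\E_i$ for expectation given $\cF_{t_i}$, on $\{t_i<t_*\}$. The process $\xi^0(t_i,\cdot)\,d(\cdot)$ is a supermartingale, and $\E_i|\xi^0(t_i,t_{i+1})-1|\le C\epsilon$. Hence
\[
\E_iD(t_{i+1})\le D(t_i)+C(\epsilon|M(t_i)|+c).
\]
By \eqref{eq:DM} and the martingale property of $M$,
\[
\E_i\Big[M(t_{i+1})\Big(\frac1{y(t_{i+1})}-\frac1{y(t_i)}\Big)\Big]\le C(\epsilon|M(t_i)|+c).
\]
The derivative of $1/y(u)$ has the sign of $M$ and absolute value at least $\delta L$. Consequently,
\begin{equation}\label{eq:stage}
L\,\E_i[t_{i+1}-t_i]\le C\big(\epsilon+c/|M(t_i)|\big).
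\end{equation}

Since $M$ is a time-changed Brownian motion, the values $\log_2|M(t_i)/M(t)|$ with $t_i<t_*$ form an initial segment of a random walk. This walk steps up with probability $1/3$ and down with probability $2/3$, so it visits each level at most three times on average. There are $O(\log L)$ levels between $mc$ and $cL^{75}$. Summing \eqref{eq:stage} gives
\[
L\,\E[t_*-t]\le C(\epsilon\log L+1/m).
\]
Also, $\p(|M(t_*)|\ge cL^{75})\le CL^{-2}$. Thus, on an event $\Omega_m$ of probability at least $1-Cm^{-1/2}-o(1)$,
\[
t_*-t\le m^{-1/2}/L,\qquad|D(t_*)|\le Cmc,\qquad|D|\ge n_0c\ \text{ on }[t,t_*].
\]

{\bf Step 2}. We show that $X_1(t_*)/(c\sqrt L)\to\infty$ in probability on $\Omega_m$. Let $n$ be large relative to $m$. Outside an event of probability $C/n$,
\[
|S(u')/S(u)-1|\le\sqrt{n/L},\qquad t\le u\le u'\le T.
\]
Fix such a path in $\Omega_m$. Let $t'$ be the last trading time in $(t,t_*]$, or $t'=t$ if there is none.

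If $|D(t')|\le nc/2$, then $t'>t$, and Proposition \ref{prop:regions}(3) gives $X_1(t')\ge nc\sqrt L$. Otherwise, $D$ moves by at least $nc/4$ between $t'$ and $t_*$ without a trade. This requires $X_1(t')\sqrt{n/L}\ge nc/5$. In both cases, $X_1(t_*)\ge\sqrt n\,c\sqrt L/10$. Since $n$ is arbitrary, the claim follows.

{\bf Step 3}. Now take $n=m^2$. By Step 2, $X_1(t_*)\ge2n^4c\sqrt L$ on $\Omega_m$, outside an event of probability $o(1)$. Apply Lemma \ref{lem:exit} at $t_*$ with $b=nc$. With conditional probability at least $1-C/m$, the untraded net surplus hits zero within time $n^{-3}/L$, before reaching size $nc$. The stock holding stays at or above $n^4c\sqrt L$ until then.

By Proposition \ref{prop:regions}(2), the optimal investor follows this untraded path and moves to $(G,0)$ when it hits zero. By Proposition \ref{prop:regions}(1), she stays there. Letting first $c\downarrow0$ and then $m\to\infty$ completes the proof.
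\end{proof}

\section{Proofs of the properties of the limit}\label{app:law}

\begin{proof}[Proof of Theorem \ref{thm:main}(2) and (3)]
Write $Y=Y^*$ and $Z=Z^*$. Any strategy with fees can be copied without them, so the frictionless value is $U^0_1(0,z)$ by Proposition \ref{prop:global} and (D4). All inequalities in (D4) are therefore equalities for $(Y,Z)$. Thus $\nu(Z-\pi)=0$ and $\theta_j\le G_j$, and the gap formed with $U^0_j$ in place of $U_j$ vanishes. In particular, $Y(T_j)$ is a supergradient of $U^0_j(T_j,\cdot)$ at $Z(T_j-)$.

{\bf Step 1}. Fix any $j$ and condition on $\cF_{T_{j-1}}$, on the event $\{Z(T_{j-1})>0\}$. The process $H:=\log(Z/Y)$, extended continuously to $T_j$, has bounded drift. Since $\nu=0$ or $\pi=Z$, its volatility satisfies
\[
\sigma\pi/Z+(\mu-\nu)/\sigma\in[\sigma\wedge\gamma,\ \sigma+\gamma].
\]
We claim that $H(T_j)$ has full support and no atoms.

For $a\in\R$ and $n>0$, Girsanov's theorem gives an equivalent measure under which $H$ has drift $-n(H-a)$. Novikov's condition holds on short intervals because $\sup|H|$ has Gaussian tails. Under this measure, the second moment of $H(T_j)-a$ is at most
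\[
e^{-2n(T_j-T_{j-1})}(H(T_{j-1})-a)^2+C/n.
\]
Taking $n$ large shows that every neighborhood of $a$ has positive probability.

For $t$ close to $T_j$, let $A=(H(t)-a)^2+T_j-t$. Given $\cF_t$, the second moment of $H(T_j)-a$ is at least $\delta A$, and its fourth moment is at most $CA^2$. By the Cauchy--Schwarz inequality, $\p(H(T_j)\ne a\mid\cF_t)\ge\delta$. Letting $t\uparrow T_j$ shows that $H(T_j)\ne a$ almost surely.

{\bf Step 2}. For $j<K$, (D6) and concavity show that the right derivative of $U^0_j(T_j,\cdot)$ at $G_j$ is positive. Hence $H(T_j)$ is bounded above on $\{0<Z(T_j-)\le G_j\}$. By Step 1, $\p(Z(T_{j-1})>0)>0$ therefore implies $\p(Z(T_j)>0)>0$. By induction, $\p(Z(T_{k-1})>0)>0$.

{\bf Step 3}. By \eqref{eq:terminal}, the supergradient relation at $T$ reads
\[
Y(T)\ge w\ \text{ if }Z(T-)<G,\qquad Y(T)\in[q,w]\ \text{ if }Z(T-)=G,\qquad Y(T)\le q\ \text{ if }Z(T-)>G.
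\]
Thus $Y(T)\in(q,w)$ if and only if $Z(T_{k-1})>0$ and $e^{H(T)}\in(G/w,G/q)$. On $\{Z(T-)=G\}$, we have $Y(T)=Ge^{-H(T)}$. The function $I$ is continuous, is at most two-to-one on $(q,w)$, and takes every value in $(0,s^*)$. Steps 1 and 2 now give (2).

{\bf Step 4}. If $Z=G$ throughout $[t,T)$, then $Y(u)$ minimizes $\Psi(u,\cdot)$ for all $u\in[t,T)$. For $q=0$, the minimum is zero, which contradicts Lemma \ref{lem:tail} as $u\uparrow T$. For $q>0$, comparison with $y=\sqrt{wq}$ in that lemma forces $I(Y(T))=s^*$. This event is null by (2), which proves (3).
\end{proof}

\end{document}
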